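# A Network That Lacks One Layer Needs $(k-1)/2$ Parameters to Fit All Sets of $k$ Points in General Position

Claude

*Autonomous unpublished manuscript*

Let points be labeled by a fixed sigmoidal network with $L+1$ hidden layers, whose weights are generic and whose activation function satisfies no algebraic differential equation. A network with $L$ hidden layers and $n$ parameters, of any width and with any definable activations, fails to reproduce these labels on a nonempty open set of samples of length $2n+2$. The length is optimal. The same argument shows that smooth superpositions of functions of one variable form a strict hierarchy in depth.

## 1 Introduction

A network can fit data by memorizing them or by capturing the rule that produced them. Sontag (1997) determined the price of memorizing: an analytic definable response needs $(k-1)/2$ parameters to produce arbitrary labels on all sets of $k$ points in general position. If the labels come from a fixed "teacher" network, a "student" with the teacher's architecture pays a price that does not depend on $k$. It is natural to ask which other students escape the cost of memorizing. In particular, can a missing layer be made up for by a large width and a clever choice of activation functions?

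This article shows that for typical teachers it cannot. *Either the student has at least as many layers and units as the teacher, or it needs the full $(k-1)/2$ parameters.* The student may have unbounded weights, multiplicative connections, and a different, possibly discontinuous, definable activation in every unit, including the teacher's own. The teacher can be as small as three inputs and three units per layer. Its activation can be the standard sigmoid averaged over gaussian noise of arbitrarily small variance. Thus at every depth there is a gap between a constant number of parameters and the number needed for arbitrary labels.

Earlier separations restrict the shallower network. Chui, Li, and Mhaskar (1994) and Eldan and Shamir (2016) compare one hidden layer with two. Telgarsky (2016) treats piecewise-polynomial units, and Safran (2026) obtains an exponential hierarchy for rectified linear units. Ren, Wang, and Lee (2026) separate constant from logarithmic depth under regularity assumptions. Several of these results bound the size needed for a given approximation error, which ours does not do. Ours excludes every finite size, for all definable activations at once. Closer in spirit are the identifiability theorems of Fefferman (1994) and Vlačić and Bölcskei (2021), which recover an architecture from its input/output map. There, both networks use the same activation and their real outputs agree exactly. Here, only signs on finite samples are required to agree, and the weights may change with the sample.

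The question also belongs to the circle of Hilbert's thirteenth problem. Kolmogorov (1957) showed that two layers of continuous functions of one variable represent every continuous function on a cube. For smooth functions of one variable there are classical obstructions to representability (Ostrowski 1920; see Vitushkin 2004), and there is a hierarchy of superpositions of bounded fan-in (Beloshapka 2007). Liu et al. (2024) asked about the role of depth in smooth representations when the width is unrestricted. We show that each additional layer gives new functions.

The first step of the proof is Sontag's dimension count, applied to limits of decision boundaries. The remainder uses differentials in the manner of Johnson (1969) and Ax (1971), together with a valuation that keeps track of the limit.

### 1.1 Teachers, Students, Fitting.

Throughout, *definable* refers to a fixed o-minimal structure that contains exponentiation and the restricted analytic functions. The exp-RA structure used by Sontag is one example. Inputs are vectors $u=(u_0,\dots,u_d)\in\mathbb R^m$, with $m=d+1$. We put $\operatorname{sign}t=1$ if $t>0$ and $\operatorname{sign}t=-1$ otherwise.

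A *teacher* is a layered network with fixed weights and an analytic activation $\sigma:\mathbb R\to\mathbb R$. Hidden unit $p$ computes $y_p=\sigma(g_p)$, where $g_p$ is an affine function of $u$ and the outputs of the previous layer. The output $F$ is an affine function of $u$ and the last hidden layer, and the label of $u$ is $\operatorname{sign}F(u)$. The teacher is *standard* if the inputs feed only the first layer.

A *student* with $n$ parameters $x\in\mathbb R^n$ has hidden units $1,\dots,s$, numbered layer by layer. Unit $i$ computes
$$z_i=\phi_i(x,h_i),$$
where $\phi_i:\mathbb R^n\times\mathbb R\to\mathbb R$ is definable and $h_i$ is a polynomial in $u$ and the outputs of all earlier layers. The response $\beta(x,u)=h_{s+1}$ is a polynomial in $u,z_1,\dots,z_s$. The coefficients of these polynomials are definable functions of $x$. Ordinary networks, in which each $h_i$ is affine and $x$ lists the weights, are a special case.

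The student *fits* a sample of length $k$ if, for some $x$, the functions $\operatorname{sign}\beta(x,\cdot)$ and $\operatorname{sign}F$ agree at all $k$ points. Let
$$\mu(\beta,F):=\sup\{k\mid\text{the samples that the student fits are dense in }\mathbb R^{mk}\}.$$
A student that contains the teacher has $\mu=\infty$. We will show that a student with too few layers or units has $\mu\le 2n+1$.

Section 2 states the result and discusses its hypotheses. Section 3 contains the proof, and section 4 the application to superpositions. Facts about definable sets and differentials, and the verification of the examples, are in the Appendix.

## 2 Precise Statements and Remarks

No bound smaller than $2n+1$ is possible, as a small variation on an example of Sontag shows. Take one hidden unit, with
$$h_1=(u_0-\log|x_1|)(u_0-x_2)\cdots(u_0-x_n)\qquad(x_1\neq0).$$
Let $\beta=z_1$ be the indicator of $h_1=0$ when $x_1>0$, and of $h_1\ne0$ when $x_1<0$. Among $2n+1$ points with distinct first coordinates, one of the two labels occurs at most $n$ times, and the roots of $h_1$ can mark exactly those points. So $\mu\geq 2n+1$ for every teacher. Definability is also essential, since $\sin(xu_0)$ shatters a dense set of samples of each length (Sontag 1997).

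We make two assumptions on the teacher. The first is that $\sigma$ is *hypertranscendental*: there is no nonzero real polynomial $P$ with $P(\sigma,\sigma',\dots,\sigma^{(r)})\equiv0$. By lemma A.4, an example is the mean response of a standard sigmoidal unit with input noise,
$$\sigma_\gamma(t):=\mathbb E\left[\frac1{1+e^{-t-\gamma Z}}\right],\qquad Z\sim N(0,1),\quad\gamma>0. \tag{2.1}$$
This is the typical situation. The analytic functions that do satisfy an algebraic differential equation form a vector space. So for any analytic $\sigma$, the function $\sigma+c\,\sigma_\gamma$ is hypertranscendental for all but at most one real $c$.

The second assumption rules out redundant units. If $G$ is $F$ or one of the $g_j$, let $G_{[p]}$ be the derivative of $G$ with respect to a constant added to the output of unit $p$, as computed by backpropagation. The teacher is *nondegenerate* if each hidden layer has at least two units, each unit beyond the first layer has a nonzero weight from the previous layer, and there is a point $u^*$ with $F(u^*)=0$ at which

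(i) $F_{[p]}\neq0$ for each hidden unit $p$;

(ii) $\nabla F,\nabla g_j,\nabla g_p$ are linearly independent whenever $j\ne p$.

Lemma A.5 shows that this holds for generic weights.

**Theorem 1.** *Let $F$ be a nondegenerate teacher with a hypertranscendental activation. For every student with $n$ parameters, at least one of the following holds.*

*(a) For each $\ell\ge1$, the student has at least as many units in layers $\ell,\ell+1,\dots$ as the teacher has.*

*(b) For each $q$, there is a nonempty open set of samples of length $2q$ on which every parameter vector misclassifies at least $q-n$ points. In particular, $\mu(\beta,F)\le2n+1$.*

Thus a student that violates (a) does asymptotically no better than chance on suitable samples in general position.

**Corollary 2.1.** *Let $\sigma$ be hypertranscendental. Fix a standard architecture with at least three inputs and $L+1$ hidden layers of at least three units each. For almost every choice of weights for which the labels are not constant, every student with at most $L$ hidden layers and $n$ parameters has $\mu(\beta,F)\le 2n+1$. Moreover,*
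$$\inf_{x\in\mathbb R^n}\ \Pr\left[\operatorname{sign}\beta(x,u)\ne\operatorname{sign}F(u)\right]>0$$
*under every input distribution with full support.*

**Proof.** Lemma A.5 applies and (a) fails, so (b) holds. For $q=n+1$, the open set in (b) contains a product $U_1\times\dots\times U_{2n+2}$ of nonempty open sets. Each $x$ must misclassify the whole of some $U_i$, so its error is at least $\min_i\Pr[U_i]$. ∎

**Remark 2.1.** The theorem does not cover teachers with the noiseless sigmoid $1/(1+e^{-t})$, and as stated it is false for them. For a standard teacher with $L\geq2$ such layers, $e^{g_j}$ is a constant times the product of the quantities $\exp(w_{jp}y_p)$, where $w_{jp}$ are the weights into $j$. Each of these quantities is a function of the single variable $g_p$, or equivalently of $e^{g_p}$. Clearing the denominators in $F$, one obtains a student with $L-1$ hidden layers and the same labels. We leave open what happens for this activation when the student has no multiplicative connections.

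## 3 Proof of Main Result

The idea is as follows. Since $\sigma$ satisfies no differential equation, algebraic identities cannot tell it apart from an arbitrary perturbation of itself. Perturbing it in unit $p$ moves the decision boundary by a fixed factor times an arbitrary function of $g_p$. The student can follow these infinitely many degrees of freedom only if some $h_i$ has the same level sets as $g_p$. To produce those level sets, it must already have dealt with units at most one layer below $p$. The work lies in making this valid when the student reaches the boundary only in a limit.

Write $u=(u_0,v)$ with $v=(u_1,\dots,u_d)$, and $\partial_a=\partial/\partial u_a$. After renumbering the inputs, $\partial_0F(u^*)\ne0$. Near $u^*$, the set $F=0$ is then a graph
$$M=\{(f(v),v)\mid v\in V\},$$
where $V$ is an open box and $f$ is analytic near its closure. We take $V$ so small that (i), (ii), and $\partial_0F\ne0$ hold on all of $M$. We assume that (b) fails and will prove (a).

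### 3.1 From Samples to Boundaries.

Let $\Gamma_x$ be the boundary of the set $\{u\mid\beta(x,u)>0\}$.

**Lemma 3.1.** *After $V$ is replaced by a smaller box, the following holds: for each $\varepsilon>0$, there is an $x$ such that every point of $M$ is within $\varepsilon$ of $\Gamma_x$.*

**Proof.** Let $Q$ be a compact box with $M$ in its interior. By lemma A.1, the Hausdorff limits of the sets $\Gamma_x\cap Q$ form a definable family $\mathcal H$ with an index set of dimension at most $n$. If some member of $\mathcal H$ contains an open piece of $M$, we are done.

Suppose instead that each member meets $M$ in dimension at most $d-1$. The tuples in $M^{n+1}$ whose entries lie in a single member then form a set of dimension at most
$$n+(n+1)(d-1)<(n+1)d.$$
So, given $q$, we can choose $q$ points of $M$ of which no $n+1$ lie in a single member of $\mathcal H$. Surround them by balls of radius $\varepsilon$. If $\varepsilon$ is small enough, no $\Gamma_x$ meets $n+1$ of the balls. Otherwise, letting $\varepsilon\to0$ and passing to a Hausdorff convergent subsequence would contradict the choice of the points.

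Hence, for each $x$, the student's label is constant on at least $q-n$ of the balls. Each ball contains a nonempty open set where $F>0$ and another where $F<0$. The product of these $2q$ sets satisfies (b), contrary to assumption. ∎

### 3.2 Passing to the Limit.

Recall that a subring $O$ of a field $\mathbb F$ is a *valuation ring* if it contains $w$ or $1/w$ for every $w\neq0$. We write $\mathfrak m$ for its maximal ideal, $\Bbbk=O/\mathfrak m$ for its residue field, and $\bar w$ for the residue of $w\in O$. Every nonzero vector over $\mathbb F$ can be *normalized*: divided by one of its entries so that all entries lie in $O$. In our application $O$ consists of the quantities that have a finite limit, and $\bar w$ is that limit.

A *limit model* of the student consists of the following.

**(L1)** A field $\mathbb F$ containing $\mathbb R$ and elements $u_0,\dots,u_d$, with commuting $\mathbb R$-linear derivations $\partial_0,\dots,\partial_d$ such that $\partial_au_b$ is $1$ for $a=b$ and $0$ otherwise. It contains elements $h_1,\dots,h_{s+1}$ and $z_{i,r}$ ($1\le i\le s$, $r\ge0$) with
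$$\partial_az_{i,r}=z_{i,r+1}\,\partial_ah_i .$$
Each $h_i$ is a polynomial in $u$ and the $z_{i',0}$ of earlier layers. Its coefficients lie in the subfield $C$ annihilated by all the $\partial_a$.

**(L2)** A valuation ring $O\subseteq\mathbb F$ containing $\mathbb R(v)$, $u_0$, and elements $\zeta_1,\dots,\zeta_d$, such that the derivations
$$X_a:=\partial_a+\zeta_a\partial_0,\qquad a=1,\dots,d,$$
preserve $O$ and $\mathfrak m$. The field $\Bbbk$ contains the functions of $v$ that are analytic near the closure of $V$. On these functions, the derivation $\delta_a$ induced by $X_a$ is $\partial/\partial u_a$. Also $\bar v=v$ and $\bar u_0=f$, so that $\bar\zeta_a=\delta_af$.

**(L3)** An index $i\le s+1$ such that $\partial_0h_i\ne0$ and $X_ah_i/\partial_0h_i\in\mathfrak m$ for $a=1,\dots,d$.

The last condition says that level sets of $h_i$ become tangent to $M$ in the limit.

**Lemma 3.2.** *The student has a limit model.*

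**Proof.** By lemma 3.1 and definable choice, there is a definable curve $x(\tau)$ such that every point of $M$ is within $1/\tau$ of $\Gamma_{x(\tau)}$.

A finite union of definable sets with empty interior has empty interior. So there is an ultrafilter $\mathcal U$ of definable subsets of $V$ all of whose members have nonempty interior. Say that a definable property of $(v,\tau,\eta)$ holds *ultimately* if, for all $v$ in some member of $\mathcal U$, it holds for all sufficiently large $\tau$ (depending on $v$) and all sufficiently small $\eta>0$ (depending on $v,\tau$). By o-minimality, either a property or its negation holds ultimately. A property that holds ultimately holds on a set of dimension $d+2$.

Let $\mathbb F$ be the field of definable functions of $(v,\tau,\eta)$, identified when they ultimately agree. For each $r$, such a function is ultimately of class $C^r$, so partial derivatives are defined on $\mathbb F$. Let $X_a$ be the derivative in $u_a$ ($a\geq1$) at fixed $\tau,\eta$. Let $O$ consist of the $w$ for which
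$$\bar w(v):=\lim_{\tau\to\infty}\ \lim_{\eta\to0^+}w(v,\tau,\eta)$$
is finite on a member of $\mathcal U$. This is a valuation ring. Its residue field consists of the definable functions of $v$, modulo agreement on a member of $\mathcal U$. Two applications of lemma A.2 show that, for $w\in O$, the element $X_aw$ lies in $O$ and has residue $\partial\bar w/\partial u_a$.

Next we locate the student's boundary. Let $\zeta(v,\tau)$ be a definably chosen number nearest to $f(v)$ among those $t$ with $(t,v)\in\Gamma_{x(\tau)}$. Then $\zeta$ is ultimately defined and $\bar\zeta=f$. Otherwise the distance from $f(v)$ to such $t$ would be bounded below, uniformly on some box and for all large $\tau$. Then $\Gamma_{x(\tau)}$ would avoid a fixed neighborhood of a point of $M$, which is impossible.

Consider the student with parameters $x(\tau)$ along the line $t\mapsto(t,v)$. For fixed $\tau$, cell decomposition shows that, for all $v$ outside a set of dimension less than $d$, the label on this line is discontinuous at each point where the line meets $\Gamma_{x(\tau)}$. So the label is ultimately discontinuous at $t=\zeta$.

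Regard the label as a unit $s+1$ with activation sign, and let $i$ be the first unit whose output is ultimately discontinuous at $t=\zeta$. Then $h_i$ is continuous there but not locally constant, and its value is a point of discontinuity of $\phi_i(x(\tau),\cdot)$. There are boundedly many such points, so this value is ultimately a function $c(\tau)$ of $\tau$ alone. Choose $\epsilon=\pm1$ so that ultimately $h_i\ne c(\tau)$ at $t=\zeta+\epsilon\eta$, and put
$$u_0:=\zeta+\epsilon\eta,\qquad\zeta_a:=X_a\zeta,\qquad\partial_0:=\epsilon\,\partial/\partial\eta,\qquad\partial_a:=X_a-\zeta_a\partial_0 .$$
The $\partial_a$ are the partial derivatives with respect to $u$ at fixed $\tau$. Condition (L2) now holds.

Evaluating the student at $(x(\tau),u)$ gives elements $h_1,\dots,h_{s+1}$ of $\mathbb F$. If $h_{i'}$ is ultimately a function of $\tau$ alone, so is $z_{i'}$, and we set $z_{i',0}=z_{i'}$ and $z_{i',r}=0$ for $r\ge1$. Otherwise, for each $r$, it ultimately avoids the boundedly many points near which $\phi_{i'}(x(\tau),\cdot)$ is not of class $C^{r+1}$. We then let $z_{i',r}$ be the $r$th derivative of this activation at $h_{i'}$. The chain rule gives (L1).

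Finally, let $W=|h_i-c(\tau)|$. Ultimately $W$ is positive, increasing in $\eta$ with nonzero derivative, and tends to $0$ with $\eta$. Its inverse $\eta=T(v,\tau,t)$ tends to $0$ as $t\to0^+$. By lemma A.2, so does $\partial T/\partial u_a$, for all $(v,\tau)$ outside a set of lower dimension. Implicit differentiation identifies this derivative with $-X_aW/(\partial W/\partial\eta)$, which proves (L3). ∎

It remains to prove the following statement, in which definability plays no role.

**Proposition 3.1.** *If a limit model exists, then (a) holds.*

### 3.3 Differentials.

Put $K_0=C(u)$ and $K_i=K_{i-1}(z_{i,0},z_{i,1},\dots)$. These fields are closed under all the $\partial_a$. If unit $i$ is in layer $\ell$, then $h_i\in K_{i'}$, where $i'$ is the last unit of layer $\ell-1$ (and $i'=0$ if $\ell=1$).

Let $\Omega$ and $\bar\Omega$ be the spaces of Kähler differentials of $\mathbb F$ and $\Bbbk$ over $\mathbb R(v)$. Let $\Omega^\circ\subseteq\Omega$ be the $O$-span of the $dw$ with $w\in O$. By lemma A.3, there is a well-defined reduction map
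$$\rho:\Omega^\circ\to\bar\Omega,\qquad\rho(b\,dw)=\bar b\,d\bar w .$$

Each $X_a$ acts on $\Omega$ by $D_a(b\,dw)=(X_ab)\,dw+b\,d(X_aw)$. Call a derivation *tangential* if it has the form $X=\sum_{a=1}^dc_aX_a$ with $c_a\in O$, and put $D_X=\sum_{a=1}^dc_aD_a$. Define $D_Y$ on $\bar\Omega$ in the same way for $Y=\sum c_a\delta_a$ with $c_a\in\Bbbk$. Then $D_X$ preserves $\Omega^\circ$, and $\rho D_X=D_{\bar X}\rho$, where $\bar X=\sum\bar c_a\delta_a$.

Consider the derivation
$$\theta:\mathbb F\to\Omega,\qquad\theta(w):=dw-(\partial_0w)\,du_0,$$
which vanishes on $u_0,\dots,u_d$. Since $X_au_0=\zeta_a$, direct expansion gives $D_a\theta(w)=\theta(\partial_aw)+\zeta_a\theta(\partial_0w)$. Writing $c_0=\sum_{a\geq1}c_a\zeta_a$, so that $X=\sum_{a=0}^dc_a\partial_a$, we obtain
$$D_X\theta(w)=\sum_{a=0}^dc_a\,\theta(\partial_aw). \tag{3.1}$$

Let $N_i$ be the $\mathbb F$-span of $\theta(K_i)$, and let $N_{-1}=0$. By equation 3.1, these spaces are invariant under every $D_X$. Their reductions
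$$\bar N_i:=\rho(N_i\cap\Omega^\circ)$$
are $\Bbbk$-subspaces of $\bar\Omega$. The next lemma is all that we need to know about the student's activations.

**Lemma 3.3.** *Let $\psi\in\bar N_i$, and let $X$ be tangential. If $i\ge1$, assume that $Xh_i=0$. Then some nontrivial $\Bbbk$-linear combination of $\psi,D_{\bar X}\psi,D_{\bar X}^2\psi,\dots$ lies in $\bar N_{i-1}$.*

**Proof.** Modulo $N_{i-1}$, the space $N_i$ is spanned by elements that $D_X$ maps into $N_{i-1}$. For $i=0$ these are the $\theta(c)$ with $c\in C$. For $i\ge1$ they are the $\theta(z_{i,r})$, because equation 3.1 gives
$$D_X\theta(z_{i,r})=(Xh_i)\,\theta(z_{i,r+1})+z_{i,r+1}\sum_{a=0}^dc_a\,\theta(\partial_ah_i)\in N_{i-1}.$$
Write $\psi=\rho(\psi^\circ)$ with $\psi^\circ\in N_i\cap\Omega^\circ$. Only finitely many of the spanning elements occur in $\psi^\circ$. So its iterates under $D_X$ are linearly dependent modulo $N_{i-1}$. Normalize the coefficients of a dependence and apply $\rho$. ∎

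We turn to the teacher. Its functions, restricted to $M$, are elements of $\Bbbk$. For each hidden unit $p$ and each $r\ge0$, put
$$\omega_{p,r}:=d\big(\sigma^{(r)}(g_p)\big)-\sigma^{(r+1)}(g_p)\,dg_p\in\bar\Omega .$$
The chain rule gives
$$D_Y(b\,\omega_{p,r})=(Yb)\,\omega_{p,r}+b\,(Yg_p)\,\omega_{p,r+1}. \tag{3.2}$$
By (ii), for any $j\ne p$ there is a $Y$ with
$$Yg_j=0,\qquad Yg_p\ne0. \tag{3.3}$$

Let $\Phi=\bigoplus_p\Phi_p$ be the $\Bbbk$-space in which $\Phi_p$ has the symbols $\omega_{p,r}$ as a basis, with $D_Y$ acting by equation 3.2. For a nonzero $\psi\in\Phi_p$,
$$\psi,\ D_Y\psi,\ D_Y^2\psi,\dots\ \text{ are linearly dependent}\iff Yg_p=0. \tag{3.4}$$
Indeed, the largest index $r$ that occurs never increases if $Yg_p=0$, and increases at every step otherwise.

**Lemma 3.4.** *The forms $\omega_{p,r}$ are linearly independent in $\bar\Omega$.*

**Proof.** The kernel of the natural map $\Phi\to\bar\Omega$ is invariant under every $D_Y$. Suppose that it is nonzero, and pick a nonzero element with the fewest nonzero components. Suppose that it has nonzero components in both $\Phi_j$ and $\Phi_p$, and take $Y$ as in equation 3.3. By equation 3.4, some combination of its iterates has zero $j$-component and nonzero $p$-component. This contradicts minimality.

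So the element lies in a single $\Phi_p$. Its iterates under a $D_Y$ with $Yg_p\ne0$ show that the forms $\omega_{p,r}$, $r\ge0$, span a finite-dimensional subspace of $\bar\Omega$. The same is then true of the $d(\sigma^{(r)}(g_p))$. Hence the functions $\sigma^{(r)}(g_p)$ have finite transcendence degree over $\mathbb R(v)$, and therefore over $\mathbb R$. Since $g_p$ is not constant on $M$, the function $\sigma$ satisfies an algebraic differential equation on an interval, and by analyticity everywhere. This was excluded. ∎

From now on we regard $\Phi$ as a subspace of $\bar\Omega$. Let $\Phi^0$ be the span of the $\omega_{p,0}$.

For an analytic function $G$ on $\mathbb R^m$, put $\bar\theta(G)=dG-(\partial_0G)\,df$, with $G$ and $\partial_0G$ restricted to $M$. Then $\bar\theta(u_a)=0$ for all $a$, and $\bar\theta(y_p)=\omega_{p,0}+\sigma'(g_p)\,\bar\theta(g_p)$. By induction through the layers,
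$$\bar\theta(G)=\sum_pG_{[p]}\,\omega_{p,0}\qquad\text{for }G=F\text{ and for each }G=g_j. \tag{3.5}$$
Since $F$ vanishes on $M$, it follows that
$$df=-\frac1{\partial_0F}\sum_pF_{[p]}\,\omega_{p,0}. \tag{3.6}$$
The computation that gave equation 3.1 applies equally to $\bar\theta$. Let $Y=\sum_{a\geq1}c_a\delta_a$ and $c_0=Yf$. Applying $D_Y$ to equation 3.5, and using $df\in\Phi^0$, we get
$$\sum_{a=0}^dc_a\,d(\partial_aG)\equiv\sum_pG_{[p]}\,(Yg_p)\,\omega_{p,1}\pmod{\Phi^0}. \tag{3.7}$$

### 3.4 Matching the Units.

Say that the teacher's unit $p$ is *exposed at stage $i$* if some element of $\bar N_i\cap\Phi$ has a nonzero $p$-component. Say that the student's unit $i$ *copies* $p$ if $\bar Xg_p=0$ for every tangential $X$ with $Xh_i=0$.

**Lemma 3.5.** *If $p$ is exposed at stage $i$, then one of the units $1,\dots,i$ copies $p$. In particular, $i\geq1$.*

**Proof.** We may assume that $i$ is the first stage at which $p$ is exposed, say by $\psi$. For any $X$ as in lemma 3.3, a nontrivial combination of the iterates of $\psi$ lies in $\bar N_{i-1}\cap\Phi$, so its $p$-component is zero. By equation 3.4, $\bar Xg_p=0$. If $i=0$, this would hold for every tangential $X$, which is impossible because $g_p$ is not constant on $M$. So $i\ge1$, and unit $i$ copies $p$. ∎

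**Lemma 3.6.** *Let $j\neq p$. Let $\xi=(\xi_0,\dots,\xi_d)$ have entries in $K_i\cap O$, and suppose that $\bar\xi=\kappa\nabla g_j+\lambda\nabla F$ with $\kappa,\lambda\in\Bbbk$. If*
$$\kappa\,(g_j)_{[p]}+\lambda\,F_{[p]}\ne0, \tag{3.8}$$
*then $p$ is exposed at stage $i$.*

**Proof.** Suppose first that some $\partial_0\xi_a$ is not in $O$. Then $\theta(\xi_a)/\partial_0\xi_a$ lies in $N_i\cap\Omega^\circ$ and reduces to $-df$. This exposes $p$, by equation 3.6 and (i).

Otherwise each $\theta(\xi_a)$ lies in $N_i\cap\Omega^\circ$, and its reduction is congruent to $d\bar\xi_a$ modulo $\Phi^0$. Take $Y$ as in equation 3.3, with coefficient vector $c=(c_0,\dots,c_d)$ as in equation 3.7. Since $c\cdot\nabla g_j=c\cdot\nabla F=0$, the terms in $d\kappa$ and $d\lambda$ cancel, and
$$\sum_ac_a\,d\bar\xi_a=\kappa\sum_ac_a\,d(\partial_ag_j)+\lambda\sum_ac_a\,d(\partial_aF).$$
By equation 3.7, the element $\sum_ac_a\,\rho(\theta(\xi_a))$ of $\bar N_i$ therefore lies in $\Phi$. Its coefficient of $\omega_{p,1}$ is $Yg_p$ times the left side of equation 3.8, which is nonzero. ∎

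We now prove proposition 3.1, in three steps.

*Every unit of the teacher is copied.* Take $h_i$ as in (L3), and let $\xi=\nabla h_i/\partial_0h_i$. Its entries lie in $K_s\cap O$, and
$$\bar\xi=(1,-\delta_1f,\dots,-\delta_df)=\nabla F/\partial_0F .$$
Lemma 3.6 with $\kappa=0$ shows that every $p$ is exposed at stage $s$. Now apply lemma 3.5.

*A unit of the student copies at most one unit.* Let $i$ copy $j$. The vector $(X_ah_i)_{a\ge1}$ is nonzero, since otherwise every $\delta_ag_j$ would vanish. Normalize it to $t_a=X_ah_i/X_bh_i\in O$. The tangential derivations $X_a-t_aX_b$ annihilate $h_i$, so
$$\delta_ag_j=\bar t_a\,\delta_bg_j,\qquad a=1,\dots,d. \tag{3.9}$$
Thus unit $i$ determines the direction of the gradient of $g_j$ along $M$. By (ii), it determines $j$.

*If unit $i$, in layer $\ell$ of the student, copies unit $j$, in layer $\nu$ of the teacher, then $\ell\ge\nu$.* We use induction on $\ell$, and may assume that $\nu\ge2$. Let $\xi$ be a normalization of $\nabla h_i$. Its entries lie in $K_{i'}\cap O$, where $i'$ is the last unit of layer $\ell-1$.

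The vector $(\xi_a+\zeta_a\xi_0)_{a\ge1}$ equals $(\xi_b+\zeta_b\xi_0)(t_a)_{a\geq1}$. By equation 3.9, its residue is $\kappa\,(\delta_ag_j)_{a\geq1}$ for some $\kappa\in\Bbbk$. In other words, $\bar\xi-\kappa\nabla g_j$ annihilates the tangent vectors of $M$. Hence
$$\bar\xi=\kappa\nabla g_j+\lambda\nabla F,$$
and $\kappa,\lambda$ are not both zero because $\bar\xi\ne0$. There are two cases.

- If $\lambda\neq0$, let $p\ne j$ be another unit of layer $\nu$. Then $(g_j)_{[p]}=0$ and $F_{[p]}\ne0$.
- If $\lambda=0$, let $p$ be a unit of layer $\nu-1$ with a nonzero weight into $j$. Then $(g_j)_{[p]}$ is that weight.

In both cases equation 3.8 holds, so $p$ is exposed at stage $i'$. By lemma 3.5, $\ell\ge2$, and $p$ is copied by a unit in a layer at most $\ell-1$. The inductive hypothesis gives $\ell-1\ge\nu-1$.

Together, the three steps give a one-to-one map from the teacher's units to the student's that never decreases the layer. This is (a), and the proofs of proposition 3.1 and theorem 1 are complete. ∎

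**Remark 3.1.** The proof gives more than a count. By equation 3.9, a student that escapes (b) recovers each hidden feature of the teacher. Along a suitable family of parameters, and at generic points of a piece of the decision boundary, the tangential gradient of one of its own $h_i$ converges in direction to that of $g_j$.

## 4 Smooth Superpositions

Definability served only to control limits, and it can be dropped for exact representations. A *smooth superposition of depth $L$* on an open subset of $\mathbb R^d$ is a function built like a student with $L$ hidden layers, with fixed real coefficients and arbitrary $C^\infty$ activations. Each activation need only be defined on an open set containing the values that it receives. This includes Kolmogorov-Arnold networks with $L$ layers, of any width, whose functions of one variable are smooth.

**Corollary 4.1.** *Let $\sigma$ be hypertranscendental. Let $G:\mathbb R^d\to\mathbb R$, $d\ge2$, be the output of a standard network with $L+1$ hidden layers of at least two units each. For almost all weights, $G$ is not a smooth superposition of depth $L$ on any nonempty open set.*

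**Proof.** Consider the teacher $F(u_0,v)=G(v)-u_0$, for which $f=G$. Conditions (i) and (ii) hold at $(G(v),v)$ as soon as all $G_{[p]}(v)$ are nonzero and the $\nabla g_p(v)$ are pairwise independent. Apply the first paragraph of the proof of lemma A.5, with two paths in place of three. It shows that, for almost all weights, this is so for a dense set of $v$.

Suppose that $G$ is a smooth superposition of depth $L$ on an open set, and choose such a point $v^*$ in that set. Let $\mathbb F$ be the field of fractions of the ring of formal power series $\mathbb R[[v-v^*,\eta]]$, and let $O$ be the localization of this ring at the prime ideal $(\eta)$. Put $u_0=G(v)+\eta$ and $\zeta_a=\partial G/\partial u_a$. Let $X_a$ be the derivative in $u_a$ at fixed $\eta$, and put $\partial_0=\partial/\partial\eta$ and $\partial_a=X_a-\zeta_a\partial_0$.

Take for $h_i$ and $z_{i,r}$ the Taylor series at $v^*$ of $h_i$ and $\phi_i^{(r)}(h_i)$, and let $h_{s+1}=G-u_0=-\eta$. Then (L1) and (L2) hold. So does (L3), because $X_a\eta=0$. Proposition 3.1 now gives $L\ge L+1$, a contradiction. ∎

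Thus the depth hierarchy, which by Kolmogorov's theorem stops at two for continuous activations, is strict at every level for smooth ones. This is so already for analytic functions of two variables.

## Appendix

We use freely the basic properties of o-minimal structures: monotonicity, uniform finiteness, $C^r$ cell decomposition, definable choice, and the theory of dimension (van den Dries 1998). For the exp-RA structure, see van den Dries, Macintyre, and Marker (1994). We also use the following theorem, which is proved in Lion and Speissegger (2004), where its earlier history is given.

**Lemma A.1.** *Consider a definable family, indexed by $\mathbb R^n$, of compact subsets of a fixed compact box. The Hausdorff limits of sequences of its nonempty members form a definable family with an index set of dimension at most $n$.*

The next fact is standard, and we include its proof.

**Lemma A.2.** *Let $w(y,t)$ be definable, for $y$ in a definable set $S\subseteq\mathbb R^e$ and small $t>0$. Suppose that $w(y,t)\to w_0(y)\in\mathbb R$ as $t\to0^+$ for each $y\in S$. Then $\partial w/\partial y_a\to\partial w_0/\partial y_a$ for all $y\in S$ outside a set of dimension less than $e$.*

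**Proof.** Subtracting $w_0$, we may assume that it is zero. For $y$ outside a set of lower dimension, $w$ is $C^1$ near $(y,t)$ for all small $t$, and $\partial w/\partial y_a$ has a limit in $[-\infty,\infty]$. Suppose that this limit is nonzero on an open set. Choose definably $c(y)>0$ such that $w$ is $C^1$ and $|\partial w/\partial y_a|\ge c(y)$ for $0<t<c(y)$. On some box, $c$ is bounded below by a positive constant. The mean value theorem, applied to two points of this box that differ only in coordinate $a$, contradicts $w\to0$. ∎

For a ring $A$ containing a field $E$, the module $\Omega_{A/E}$ of Kähler differentials is the target of the universal $E$-linear derivation $d$ of $A$. We use two of its properties when $A$ is a field of characteristic zero (see Rosenlicht 1976). First, elements are algebraically independent over $E$ exactly when their differentials are linearly independent. Second, a derivation $X$ of $A$ that preserves $E$ acts additively on $\Omega_{A/E}$ by $b\,dw\mapsto(Xb)\,dw+b\,d(Xw)$.

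**Lemma A.3.** *Let $O$ be a valuation ring of $\mathbb F$, with residue field $\Bbbk$, that contains a field $E$ of characteristic zero. If $\sum b_l\,dw_l=0$ in $\Omega_{\mathbb F/E}$, with $b_l,w_l\in O$, then $\sum\bar b_l\,d\bar w_l=0$ in $\Omega_{\Bbbk/E}$.*

**Proof.** The relation already holds in some finitely generated extension $\mathbb F'\subseteq\mathbb F$ of $E$. We use the local uniformization theorem of Zariski (1940). It says that any finite subset of $O\cap\mathbb F'$ lies in a regular local ring $A\subseteq O$ that has fraction field $\mathbb F'$ and is a localization of a finitely generated $E$-algebra. Apply it to the $b_l$ and $w_l$. In characteristic zero, $\Omega_{A/E}$ is a free $A$-module, so it embeds in $\Omega_{\mathbb F'/E}$. Hence the relation holds in $\Omega_{A/E}$, and the residue map $A\to\Bbbk$ carries it to $\Omega_{\Bbbk/E}$. ∎

Finally, we verify the two claims made in section 2.

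**Lemma A.4.** *For each $\gamma>0$, the function $\sigma_\gamma$ in equation 2.1 is analytic and hypertranscendental.*

**Proof.** The convolution of a bounded function with a gaussian is analytic. For each $r$ and $N$, the estimate
$$\Big(\frac d{dt}\Big)^r\frac1{1+e^{-t}}=\sum_{l=1}^N(-1)^{l-1}l^re^{lt}+O\big(e^{(N+1)t}\big)$$
holds on the whole real line. Replace $t$ by $t+\gamma Z$ and take expectations. It follows that, as $z=e^t\to0$, the function $\sigma_\gamma^{(r)}(t)$ has the asymptotic expansion $(z\,d/dz)^rS$, where
$$S(z)=\sum_{l\ge1}(-1)^{l-1}e^{\gamma^2l^2/2}z^l .$$
An algebraic differential equation for $\sigma_\gamma$ would therefore give one for the formal series $S$. By the theorem of Maillet (1903), the $l$th coefficient of a formal power series satisfying such an equation is $O((l!)^A)$ for some $A$. The coefficients of $S$ grow faster than this. ∎

**Lemma A.5.** *Let $\sigma$ be analytic and nonconstant. Fix a standard architecture with at least three inputs and at least three units in each hidden layer. For almost all weights, either the labels are constant or the teacher is nondegenerate.*

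**Proof.** Let $b$ be the output bias, and let $w$ list the other weights and biases. Let $\Delta(w,u)$ be the product of all the $F_{[p]}$ and all the Gram determinants of the triples in (ii). It is analytic and does not depend on $b$. We claim that no factor vanishes identically. Given $j\ne p$, choose three disjoint paths from the inputs through all hidden layers, the first containing $j$ and the second containing $p$. Connect the third to the output. Give weight $1$ to these edges and $0$ to all others. Choose the biases so that $\sigma'$ is nonzero at every unit when $u=0$. The three gradients are then nonzero multiples of distinct coordinate vectors. Connecting the second path to the output instead makes $F_{[p]}\ne0$. So $\Delta\not\equiv0$, and for almost all $w$ the zero set of $\Delta(w,\cdot)$ has measure zero.

Fix such a $w$, with all entries nonzero. The range of $F-b$ is an interval, and the labels are constant if $-b$ lies outside its closure. For almost every $-b$ inside it, Sard's theorem shows that $F=0$ is a nonempty smooth hypersurface. By the coarea formula, for almost every $b$ this hypersurface meets the zero set of $\Delta(w,\cdot)$ in a set of area zero. Any of its other points serves as $u^*$. ∎
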